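\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rk}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\GN}{\mathbb{G}_N}
\newcommand{\UN}{\mathbb{U}_N}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hpi}{\widehat{\pi}}

\title{\textbf{A Short Proof of the Uniform Bahadur Representation for General Continuous Treatment Models, with a Corrected Influence Function}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ai, Huang and Zhang (2026) estimated a general dose-response function by local linear regression with minimum-variance weights. Their main theorem is a uniform Bahadur representation for the estimator and its bootstrap version. We show that the theorem is false as printed: it subtracts a conditional expectation from the score, whereas the weights remove only a sieve projection. We give a short proof of the corrected representation. It holds on the whole treatment interval, with a polynomially small remainder, under their rate conditions and some additional regularity conditions. The proof uses exact balance, monotonicity of the score and Bernstein's inequality. It needs no VC theory, no chaining and no preliminary consistency argument. The printed formula is recovered at interior points when the sieve resolves the kernel. We also deduce that the bootstrap bands have at least their nominal asymptotic coverage for every admissible sieve, and show that the coverage can tend to one.
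\end{abstract}

\section{Introduction}

Ai, Huang and Zhang (2026), henceforth AHZ, gave a nonparametric treatment of the general dose-response function of Ai et al.\ (2021). They combined closed-form balancing weights with a local linear fit under a convex loss. Their Theorem 1 is a uniform Bahadur representation, and their Theorem 2 deduces that bootstrap confidence bands have asymptotically exact coverage. This paper gives a short route to corrected versions of both results.

Neither result can be proved verbatim, because Section~\ref{sec:ex} gives a counterexample to each. The first counterexample has squared loss, a Gaussian kernel and a product power series, as in the simulations of AHZ. Our Theorem~\ref{th:1} supplies the correct influence function for the same estimators. It covers the level, the derivative and the bootstrap, uniformly up to the boundary, and improves the remainder from $o_P(1/\log N)$ to $O_P(N^{-c})$. It uses some regularity conditions that AHZ do not list for their Theorem 1. These are collected in Assumption~\ref{as:new}, and we do not claim that each is necessary. For the mean, quantile and expectile losses they do not narrow the range of bandwidths, sieve dimensions or moment exponents that AHZ allow. We do not consider their Lepski procedure.

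Uniform Bahadur representations without estimated weights were obtained by Kong, Linton and Xia (2010), Guerre and Sabbah (2012), and Cattaneo, Feng and Shigida (2024). AHZ work with VC-type classes, and with the maximal inequality and Gaussian coupling of Chernozhukov, Chetverikov and Kato (2014).\footnote{The proofs of AHZ are in a supplement that we have not seen. Our comparison is with the method described in their main text.} The saving here comes from separating the weights from the loss. At the true curve, an exact identity removes the estimated weights from the score. Away from it, monotonicity bounds the absolute increments of the score, and a crude uniform bound on the weights is enough. The only maximal inequality needed is a union bound. One calculation covers the estimator and the bootstrap.

Sections~\ref{sec:frame} and~\ref{sec:w} define the estimators. Section~\ref{sec:th} states the results, and Section~\ref{sec:ex} contains the counterexamples. The proofs are in the Appendix.

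\section{Basic Framework}\label{sec:frame}

We observe $N$ independent copies of $O=(T,X,Y)$. Here $T\in\cT\subset\mathbb{R}$ is a treatment, $X$ is a vector of covariates, and $Y=Y^*(T)$ is the realized potential outcome. Let $\cL$ be a convex loss and $\cL'$ a nondecreasing version of its derivative. The targets are
\[
g(t)=\arg\min_a\E\,\cL\{Y^*(t)-a\},\qquad g'(t),\qquad \tau(t_1,t_0)=g(t_1)-g(t_0).
\]
The weight $\pi=f_T/f_{T|X}$ is the density of the product of the marginal laws of $T$ and $X$ with respect to their joint law. Thus, for a function $f$ of $(T,X)$,
\begin{equation}\label{eq:marg}
\E[\pi f\mid T]=\int f(T,x)\,dP_X(x),\qquad \E[\pi f\mid X]=\int f(t,X)f_T(t)\,dt .
\end{equation}
Under unconfoundedness, $\Lambda(a|t):=\E[\pi\cL(Y-a)\mid T=t]$ equals $\E\,\cL\{Y^*(t)-a\}$. When $\Lambda$ is differentiable in $a$, monotone convergence of difference quotients gives $\partial_a\Lambda(a|t)=-\E[\pi\cL'(Y-a)\mid T=t]$. The residual $\eps=Y-g(T)$ therefore satisfies
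\begin{equation}\label{eq:foc}
\E[\pi\cL'(\eps)\mid T]=0 .
\end{equation}

Given a kernel $\cK$, a bandwidth $h$ and the weights $\hpi$ of the next section, consider
\begin{equation}\label{eq:crit}
\sum_{i=1}^N\xi_i\,\hpi(T_i,X_i)\,\cL\{Y_i-\theta_1-\theta_2(T_i-t)\}\,\cK\Big(\frac{T_i-t}{h}\Big).
\end{equation}
For $\xi_i\equiv1$, any minimizer is denoted by $(\widehat g(t),\widehat{g'}(t))$. For nonnegative bootstrap multipliers $\xi_i=\xi_i^{(b)}$ with mean and variance one, it is denoted by $(\widehat g^{(b)}(t),\widehat{g'}^{(b)}(t))$. Throughout, $\xi$ stands for either choice. The proof has three parts.
\begin{enumerate}
\item[I.] Bound the error of the weights by a second-moment calculation.
\item[II.] Expand the score at the true curve, using exact balance.
\item[III.] Show that the score is almost affine nearby, and locate the minimizer by convexity.
\end{enumerate}

\begin{rk}
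The convexity argument in Part III is classical. See Jure\v{c}kov\'a (1977), Niemiro (1992) and Hjort and Pollard (1993), and Kato (2009) for indexed families of criteria.
\end{rk}

\section{Minimum-Variance Weights and Exact Balance}\label{sec:w}

Write $P$ for expectation and $\PN$ for the sample average, and put
\[
\GN=\sqrt N(\PN-P),\qquad \UN f=\frac1{N(N-1)}\sum_{i\ne j}f(T_i,X_j).
\]
Let $u=u_K(T,X)\in\mathbb{R}^K$ be a vector of basis functions. We call its span the sieve. The weights of AHZ, for both the estimator and the bootstrap, are
\[
\hpi=1-(\PN\xi u-\UN u)^\top(\PN\xi uu^\top)^{-1}u .
\]
Multiplying by $\xi u$ and averaging gives the balance identity
\begin{equation}\label{eq:bal}
\PN\,\xi\hpi f=\UN f\qquad\text{for every $f$ in the sieve.}
\end{equation}
If the sieve contains the constants, it also contains $\hpi$. We use no other property of the weights.

\begin{rk}
Minimum-variance balancing goes back to Zubizarreta (2015). Its equivalence with linear regression adjustment is well known; see Chattopadhyay and Zubizarreta (2023) and Bruns-Smith et al.\ (2023). We apply that idea to a kernel-localized score. Recent methods for continuous treatments localize the weights themselves, through a second bandwidth (Jiang et al., 2026) or through treatment bins (Sengupta and Imai, 2026).
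\end{rk}

\section{Theoretical Properties}\label{sec:th}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_k$ for the $L^k(P)$ norm. The notation $a\prec b$ means $a/b\to0$, and $a\lesssim b$ means $a\le Cb$. A quantity is \emph{negligible} if its supremum over its indices is $O_P(N^{-c})$ for some $c>0$. Probabilities refer jointly to the data and the multipliers.

\subsection{Uniform Bahadur Representations}

\begin{assumption}\label{as:data}
$Y^*(t)\perp T\mid X$ for all $t$. The support of $(T,X)$ is compact, $g\in C^2(\cT)$, and $f_T$ is continuous and positive on $\cT$. The weight $\pi$ is bounded and bounded away from zero.
\end{assumption}

\begin{assumption}
The eigenvalues of $Puu^\top$ lie in a fixed compact subset of $(0,\infty)$. Some $\pi_K$ in the sieve satisfies $\sup|\pi_K-\pi|=O(K^{-\omega})$.
\end{assumption}

\begin{assumption}
(i) $\Lambda(a|t)$ is twice continuously differentiable in $a$, and $e(t):=\partial_a^2\Lambda(g(t)|t)f_T(t)$ is positive and $C^1$ on $\cT$. (ii) $\cK$ is a bounded probability density with mean zero and finite fourth moment. (iii) For some $q>2$ and some $M>\sup_t\{|g(t)-tg'(t)|\vee|g'(t)|\}$,
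\[
F:=1+\sup_{|\alpha|,|\beta|\le M}|\cL'(Y-\alpha-\beta T)|\in L^q(P).
\]
\end{assumption}

\begin{assumption}\label{as:rate}
$h\asymp N^{-c_1}$ and $K\asymp N^{c_2}$ with $c_1,c_2>0$. With $\zeta=\sup|u|$,
\[
\zeta^2K\prec N^{1/2}\prec K^\omega,\qquad K^2/N\prec N^{1-2/q}h^3,\qquad Nh^5\to0 .
\]
\end{assumption}

\begin{assumption}\label{as:new}
\begin{itemize}
\item[(i)] $\cT$ is an interval and the sieve contains the constants. The multipliers are i.i.d., independent of the data, and $\E\xi^{q\vee4}<\infty$.
\item[(ii)] $\cK$ is Lipschitz. On bounded sets of $a$, $\partial_a^2\Lambda(a|t)$ is Lipschitz in $a$, uniformly in $t$.
\item[(iii)] $\sup_t\E[F^2\mid T=t]<\infty$.
\item[(iv)] One of the following holds.
\begin{itemize}
\item[(a)] $|\cL'(y+\delta)-\cL'(y)|\lesssim1+|\delta|$ for all $y,\delta$, and $\partial_a^2\Lambda$ is bounded.
\item[(b)] $\E[\{\cL(\eps+\delta)-\cL(\eps)-\delta\cL'(\eps)\}^2\mid T]\lesssim\delta^4$ for small $\delta$. Moreover, either $\cK$ has compact support, or $q\ge3$ and $Nh^3\to\infty$.
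\end{itemize}
\end{itemize}
\end{assumption}

Assumptions \ref{as:data}--\ref{as:rate} are drawn from Assumptions 1--9 of AHZ. Assumption~\ref{as:new} is ours. Part (i) holds for their sieve and their Bernoulli multipliers. Part (ii) quantifies continuity that they assume without a modulus, and admits the Gaussian kernel. Part (iii) is a weak form of their Assumption 11, and gives the variance bound asserted in their Remark 5.

The moment bound in (iv)(b) is their Assumption 7(iv), read at the residual. The second sentence of (b) keeps the fitted lines within the range controlled by $F$. Alternative (a) admits the check loss, which violates the moment bound. The conditions on the loss in (ii) and (iv)(a) are automatic for the mean. They hold for expectiles if the densities of $Y^*(t)$ are uniformly bounded, and for quantiles if these densities are also locally Lipschitz, uniformly in $t$.

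To state the theorem, put
\[
v=\frac{T-t}{h},\qquad z=(1,v)^\top,\qquad k_t=h^{-1/2}\cK(v)z,\qquad s_t=\cL'(\eps)k_t .
\]
Let $p_t$ be the coordinatewise $L^2(P)$ projection of $s_t$ onto the sieve, and define
\begin{gather*}
\varphi_t=\pi(s_t-p_t),\qquad H_t=\int_{(\cT-t)/h}e(t+hv)\cK(v)zz^\top dv,\\
\cD f=f-\E[f\mid T]-\E[f\mid X]+\E f .
\end{gather*}

\begin{theorem}\label{th:1}
Under Assumptions \ref{as:data}--\ref{as:new},
\begin{align*}
\begin{pmatrix}\sqrt{Nh}\,\{\widehat g(t)-g(t)\}\\ \sqrt{Nh^3}\,\{\widehat{g'}(t)-g'(t)\}\end{pmatrix}
&=\frac1{\sqrt N}\sum_{i=1}^NH_t^{-1}(\cD\varphi_t)(O_i)+R_N(t),\\
\begin{pmatrix}\sqrt{Nh}\,\{\widehat g^{(b)}(t)-\widehat g(t)\}\\ \sqrt{Nh^3}\,\{\widehat{g'}^{(b)}(t)-\widehat{g'}(t)\}\end{pmatrix}
&=\frac1{\sqrt N}\sum_{i=1}^N(\xi_i^{(b)}-1)H_t^{-1}\varphi_t(O_i)+R_N^{(b)}(t),
\end{align*}
where $\sup_{t\in\cT}\{|R_N(t)|+|R_N^{(b)}(t)|\}=O_P(N^{-c})$ for some $c>0$.
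\end{theorem}

The representations for $\widehat\tau(t_1,t_0)=\widehat g(t_1)-\widehat g(t_0)$ follow by subtraction.

Let $b_t=g(T)-g(t)-g'(t)(T-t)$ and $J_t=e(t)\operatorname{diag}(1,\int v^2\cK)$. Theorem 1 of AHZ asserts the same expansions, with remainder $o_P(1/\log N)$, but with both $H_t^{-1}\cD\varphi_t$ and $H_t^{-1}\varphi_t$ replaced by
\begin{equation}\label{eq:printed}
\psi_t=J_t^{-1}\,\pi\,\big\{\cL'(\eps+b_t)-\E[\cL'(\eps+b_t)\mid T,X]\big\}\,k_t .
\end{equation}
In their notation, $\psi_t=(h^{-1/2}\psi_{0,h},\,h^{-3/2}\psi_{1,h})^\top$. The next result relates the two statements. Put $\mu=\E[\cL'(\eps)\mid T,X]$.

\begin{cor}\label{cor}
Let Assumptions \ref{as:data}--\ref{as:new} hold.
\begin{itemize}
\item[(i)] (Coarse sieve.) If $\|p_t\|_2$ is negligible, then $\varphi_t$ and $\cD\varphi_t$ may both be replaced by $\pi s_t$ in Theorem~\ref{th:1}.
\item[(ii)] (Fine sieve.) If $\mu$ is bounded and $\|\mu k_t-p_t\|_2$ is negligible, both may be replaced by $\pi\{\cL'(\eps)-\mu\}k_t$. The expansions of AHZ then hold with a negligible remainder, uniformly over $t$ at distance at least $\sqrt h$ from the endpoints of $\cT$.
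\end{itemize}
\end{cor}

\begin{rk}\label{rk:coarse}
Since $\|p_t\|_2\asymp|Ps_tu^\top|\lesssim\zeta\sqrt h$, case (i) applies whenever $\zeta^2h$ is negligible. Estimating the weights then has no first-order effect. Case (ii) asks the sieve to approximate a function that varies on the scale $h$, whereas AHZ ask it only to approximate $\pi$. The endpoints are excluded in (ii) because $H_t$ is there an integral over a half-line and is not close to $J_t$.
\end{rk}

\subsection{Validity of Uniform Confidence Bands}

Let $\theta(w)$, $w\in\mathcal W$, be $g$ or $g'$ on $\cT$, or $\tau$ on a subset of $\cT^2$. Let $\chi_w$ be, respectively, the first coordinate of $H_t^{-1}\varphi_t$, its second coordinate, or the difference of its first coordinates at $t_1$ and $t_0$. Put $a_N=\sqrt{Nh^3}$ for $g'$ and $a_N=\sqrt{Nh}$ otherwise. Given a scale estimate $\widehat\sigma$, the band of AHZ is $\widehat\theta(w)\pm\widehat C\,\widehat\sigma(w)$, where $\widehat C$ is the empirical $(1-\alpha)$-quantile of
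\[
Z_b=\sup_{w\in\mathcal W}|\widehat\theta^{(b)}(w)-\widehat\theta(w)|/\widehat\sigma(w),\qquad b=1,\dots,B.
\]

\begin{assumption}\label{as:band}
(i) $q\ge4$ and $\sup_t\E[F^4\mid T=t]<\infty$. (ii) Uniformly in $w$, $\widehat\sigma(w)/\sigma_N(w)=1+o_P(1/\log N)$ for some nonrandom $\sigma_N(w)\asymp1/a_N$. (iii) $\inf_w\|\cD\chi_w\|_2\gtrsim1$ and $B\to\infty$.
\end{assumption}

Parts (i) and (ii) correspond to Assumptions 11 and 10 of AHZ, and the lower bound in (iii) to their Remark 5. Note that $\|\cD\chi_w\|_2^2\ge\E\operatorname{Var}(\chi_w\mid T,X)$. Hence, if $\operatorname{Var}\{\cL'(\eps)\mid T,X\}$ is bounded away from zero, the lower bound holds for $g$ and $g'$ on $\cT$, and for $\tau$ on $\{|t_1-t_0|\ge Ch\}$ with $C$ large. The variance of $\widehat\tau$ vanishes on the diagonal, and we make no claim about its band where (iii) fails.

\begin{theorem}\label{th:2}
Under Assumptions \ref{as:data}--\ref{as:band},
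\[
\liminf_{N\to\infty}\ \mathbb P\big(|\widehat\theta(w)-\theta(w)|\le\widehat C\,\widehat\sigma(w)\ \text{for all }w\in\mathcal W\big)\ge1-\alpha .
\]
The probability tends to $1-\alpha$ if $\|\cD\varphi_t-\varphi_t\|_2$ is negligible. This holds in both cases of Corollary~\ref{cor}.
\end{theorem}

\section{Two Counterexamples}\label{sec:ex}

Let $T\sim\mathrm{Uniform}[0,1]$, $X\sim\mathrm{Uniform}[-1,1]$ and $W\sim\mathcal N(0,1)$ be independent, and let $Y^*(t)=X+W$. Take $\cL(y)=y^2$, the Gaussian kernel and $2\times\mathrm{Bernoulli}(1/2)$ multipliers. Then $\pi\equiv1$, $g\equiv0$ and $e\equiv2$. We use orthonormal bases of sieves that contain the constants, so $\pi$ has no approximation error. With $q=8$, $\omega=9$ and either choice of $(h,K)$ below, Assumptions 1--9 and 11 of AHZ hold, as do our Assumptions \ref{as:data}--\ref{as:new}.

\subsection{The printed representation can fail}

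Take $h=N^{-1/4}$, and products of Legendre polynomials of degree less than $\sqrt K$ in each variable, with $K\asymp N^{1/16}$. Then $\zeta=K$ and $\zeta^2h\asymp N^{-1/8}$. Write $\cK_i=\cK\{(T_i-\frac12)/h\}$. By Remark~\ref{rk:coarse},
\[
\sqrt{Nh}\,\widehat g(\tfrac12)=(Nh)^{-1/2}\sum_i(X_i+W_i)\cK_i+o_P(1).
\]
This can also be seen directly. By \eqref{eq:weights}, $\sqrt{Nh}\,\sup|\hpi-1|=O_P(\zeta\sqrt{Kh})=o_P(1)$, so the estimator is equivalent to unweighted local least squares. But \eqref{eq:printed} gives $\psi_{0,h}(O_i;\frac12)=W_i\cK_i$. The remainder in Theorem 1 of AHZ at $t=\frac12$ is therefore
\[
(Nh)^{-1/2}\sum_iX_i\cK_i+o_P(1)\ \xrightarrow{d}\ \mathcal N\Big(0,\ \tfrac13\int\cK^2\Big).
\]
It does not tend to zero, even at this single interior point.

\subsection{The coverage can tend to one}

Take $h=N^{-0.21}$ and $K\asymp N^{0.24}$. Split $[0,1]$ into $K-1$ equal intervals $I_j$. Let the sieve be spanned by $1\{X\le0\}$ and the functions $1\{X>0,T\in I_j\}$, so that $\zeta^2\asymp K$. Let $\widehat\sigma$ be the nonrandom scale $\sigma_{g,N}$ of AHZ, so that their Assumption 10 holds too. Up to $L^2$ errors of order $(Kh)^{-1}+\sqrt h$,
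\[
\varphi_t=2k_t\big(Y-\tfrac12\,1\{X>0\}\big),\qquad
\cD\varphi_t=2k_t\big(Y-\tfrac12\,1\{X>0\}+\tfrac14\big).
\]
The brackets are independent of $T$ and have second moments $58/48$ and $55/48$. In the notation of Appendix~\ref{app:band}, the coupling used there gives $\Phi_0(x)=\Phi(x\sqrt{58/55})+o(1)$ uniformly in $x$.

The Gaussian maximum with distribution function $\Phi$ has bounded variance, by the Gaussian Poincar\'e inequality. It tends to infinity in probability, because the coordinates at any fixed finite set of distinct treatment levels are asymptotically independent. Hence the quantile $x_-$ tends to infinity and stays within $O(1)$ of the mean. It follows that $\Phi_0(x_-)\to1$. By \eqref{eq:cover}, the band for $g$ has coverage tending to $1$.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{th:1}}

\subsection{Preliminaries}

Replacing $u$ by $(Puu^\top)^{-1/2}u$ leaves $\hpi$ unchanged and changes $\zeta$ by a bounded factor. So assume $Puu^\top=I$. Then $K\le\zeta^2$, and hence $K\prec N^{1/4}$. Put
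\[
n=Nh,\qquad \ell=\log N,\qquad m=N^{1/q}/\sqrt n,\qquad A=\ell^2(1+m),\qquad r=A/\sqrt n .
\]
Assumption~\ref{as:rate} says that $m^2\prec nh/K^2$, and trivially $m^2\le1/h$. Thus $m^4\prec n/K^2$ and $m^6\prec N/K^2$. Also $3c_1<2-2/q\le3\{1-2/(q\vee4)\}$, $c_1>1/5$ and $c_2\omega>1/2$. Consequently
\begin{equation}\label{eq:rates}
\sqrt n\,h^2,\quad \sqrt n\,r^2,\quad \sqrt NK^{-\omega},\quad A\sqrt KN^{-1/4},\quad N^{1/(q\vee4)}/\sqrt n\qquad\text{are negligible.}
\end{equation}

The Lipschitz kernel is at least $\cK(v)/2$ on an interval of length $\gtrsim\cK(v)$ beyond $v$. Its fourth moment therefore bounds $v^4\cK(v)^2$, so $\cK(v)|z|^2$ is bounded. The kernel has mass on both half-lines. For fixed $R$ and large $N$, each interval $(\cT-t)/h$ contains $[0,R]$ or $[-R,0]$. So the eigenvalues of $H_t$ are bounded, and are at least some $\lambda>0$.

Call a class of functions, depending on $N$, \emph{tame} if for every $a>0$ it can be split into at most $N^{C(a)}$ cells as follows. Cell $j$ has a member $f_j$ and a measurable bound $d_j$, with $|f-f_j|\le d_j$ for all its members $f$ and $Pd_j\le N^{-a}$. Tameness is preserved by sums, absolute values and conditional expectations. It is also preserved on multiplying by $\xi$, or by a function bounded by a power of $N$. The classes $\{k_t\}$, $\{s_t\}$ and $\{p_t\}$ are tame, since they are Lipschitz in $t$ with constant $N^CF$.

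\begin{lemma}\label{lem}
Let a tame class satisfy $\|f\|_2\le\sigma$ and $|f|\le\bar f$, where the sample maximum of $\bar f$ is $O_P(\rho\sqrt N)$. Then
\[
\sup_f|\GN f|=O_P\{\ell(\sigma+\rho+N^{-1/2})\}.
\]
One may take $\rho=N^{1/k-1/2}\|\bar f\|_k$ for any $k\ge1$.
\end{lemma}

\begin{proof}
Given $\eta\in(0,1/2)$, choose $C$ so that the sample maximum exceeds $L=1+C\rho\sqrt N$ with probability at most $\eta$. Then $NP(\bar f>L)\le\log2$. Multiply every $f$ by $1\{\bar f\le L\}$. Outside the exceptional event this leaves $\PN f$ unchanged, and by Cauchy--Schwarz it changes $\sqrt NPf$ by at most $\sigma$. Take $a=1$ and cap $d_j$ at $2L$, so that $Pd_j^2\le2L/N$. In cell $j$,
\[
|\GN f|\le|\GN f_j|+|\GN d_j|+2/\sqrt N .
\]
By Bernstein's inequality and a union bound, the maximum of the right side is $O_P\{\sqrt\ell(\sigma+\sqrt{L/N})+\ell L/\sqrt N\}$. The last assertion is Markov's inequality.
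\end{proof}

\subsection{Part I: The weights}

This is the usual series calculation (Newey, 1997). Write $\hpi=\pi_K+\gamma^\top u$. By \eqref{eq:bal},
\[
(\PN\xi uu^\top)\gamma=\UN u-\PN\xi\pi_Ku .
\]
On the left, $\E|\PN\xi uu^\top-I|^2\le2\zeta^2K/N\to0$. The right side has total variance $O(K/N)$. Its mean is $P(\pi-\pi_K)u$, which has norm $O(K^{-\omega})$ by Bessel's inequality. Therefore
\begin{equation}\label{eq:weights}
|\gamma|=O_P(\sqrt{K/N}),\qquad \sup|\hpi-\pi|=O_P(\zeta\sqrt{K/N})=O_P(N^{-1/4}).
\end{equation}
In particular, with probability tending to one, $\hpi>0$ and \eqref{eq:crit} is convex for all $t$.

\subsection{Part II: The score at the true curve}

Let $S_t=\sqrt N\,\PN\xi\hpi s_t$. Applying \eqref{eq:bal} to $p_t$ gives the exact decomposition
\begin{equation}\label{eq:dec}
S_t=\sqrt N\,\PN\xi\varphi_t+\sqrt N\,\UN p_t+\sqrt N\,\PN\xi(\hpi-\pi)(s_t-p_t).
\end{equation}

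\emph{The last term.} Since $s_t-p_t$ is orthogonal to $u$, its norm is at most
\[
|\gamma|\,\big|\GN\xi u(s_t-p_t)^\top\big|+C\sqrt NK^{-\omega}\,\PN\xi|s_t-p_t| .
\]
We have $\|p_t\|_2\le\|s_t\|_2\lesssim1$, $|s_t|\lesssim F/\sqrt h$ and $|p_t|\lesssim\zeta$. So Lemma~\ref{lem} applies to $\xi|s_t-p_t|$ and to $\xi u_j(s_t-p_t)/\zeta$, $j\le K$, with
\begin{equation}\label{eq:sr}
\sigma\lesssim1,\qquad \rho\lesssim m+\zeta N^{-1/4}\lesssim m+1 .
\end{equation}
The bound is thus $O_P(\sqrt{K/N}\cdot\sqrt K\zeta A+\sqrt NK^{-\omega})$. This is negligible by \eqref{eq:rates}, since $\zeta\sqrt K\prec N^{1/4}$.

\emph{The middle term.} By \eqref{eq:marg}, the linear part of $\UN u$ in the decomposition of Hoeffding (1948) is $\PN(I-\cD)(\pi u)$. What remains is an average of doubly centered terms, which are uncorrelated unless they involve the same pair of indices. Its mean squared norm is $O(K/N^2)$. The coefficients of $p_t$ in the basis $u$ have bounded norm, so uniformly in $t$,
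\[
\sqrt N\,\UN p_t=\sqrt N\,\PN(I-\cD)(\pi s_t-\varphi_t)+O_P(\sqrt{K/N}).
\]
By \eqref{eq:foc}, $(I-\cD)(\pi s_t)=\E[\pi s_t\mid X]$, which has mean zero. H\"older's inequality and \eqref{eq:marg} give
\begin{equation}\label{eq:X}
|\E[\pi s_t\mid X]|\lesssim\|k_t\|_{q/(q-1)}\,\E[F^q\mid X]^{1/q}\lesssim h^{1/2-1/q}\,\E[F^q\mid X]^{1/q}.
\end{equation}
By Lemma~\ref{lem} its contribution is negligible. Thus \eqref{eq:dec} becomes
\begin{equation}\label{eq:S}
S_t=\GN\{\cD\varphi_t+(\xi-1)\varphi_t\}+\text{a negligible term}.
\end{equation}
Conditional expectations contract every $L^k$ norm, so \eqref{eq:sr} holds for this class as well. Hence $\sup_t|S_t|=O_P\{\ell(1+m)\}=o_P(A)$.

\subsection{Part III: Linearization and convexity}

Use the coordinates $\vartheta=\sqrt n\,(\theta_1-g(t),\,h\{\theta_2-g'(t)\})^\top$ in \eqref{eq:crit}, and call the criterion $Q_t(\vartheta)$. The residual is $\eps+\delta$, where $\delta=b_t-\vartheta^\top z/\sqrt n$. Put $\Delta(\delta)=\cL'(\eps+\delta)-\cL'(\eps)$. When $\hpi>0$, a subgradient of $Q_t$ at $\vartheta$ is $-\Psi_t(\vartheta)$, where
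\[
\Psi_t(\vartheta)=S_t+\sqrt N\,\PN\xi\hpi k_t\Delta(\delta).
\]
We claim that
\begin{equation}\label{eq:lin}
\sup_{t\in\cT,\ |\vartheta|\le A}|\Psi_t(\vartheta)-S_t+H_t\vartheta|=O_P(N^{-c})\quad\text{for some }c>0 .
\end{equation}

\emph{Conditional moments.} Let $|\vartheta|\le A$. Since $|b_t|\lesssim h^2v^2\lesssim1$ and $h^2\lesssim r$,
\[
|\delta|\lesssim r|z|^2,\qquad \delta^2\lesssim(h^2+r^2)|z|^2 .
\]
In case (b) of Assumption~\ref{as:new}(iv), $\delta$ is bounded and $|\Delta(\delta)|\le2F$ wherever $k_t\ne0$. Indeed, for a compactly supported kernel, $|\delta|\lesssim r$ there. Otherwise $m$ and $r/h$ are negligible, so the fitted line is uniformly close to the tangent line. For these shifts in case (b), and for all shifts in case (a),
\begin{gather}
\big|\E[\pi\Delta(\delta)\mid T]-\delta\,e(T)/f_T(T)\big|\lesssim\delta^2,\qquad
\E[|\Delta(\delta)-\Delta(\delta')|\mid T]\lesssim|\delta-\delta'|,\label{eq:m1}\\
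\E[\Delta(\delta)^2\mid T]\lesssim|\delta|+\delta^2 .\label{eq:m2}
\end{gather}
Both bounds in \eqref{eq:m1} follow from $\E[\pi\Delta(\delta)\mid T]=\int_{g(T)-\delta}^{g(T)}\partial_a^2\Lambda(a|T)\,da$, and they hold on any bounded set of shifts. The second also uses that $\Delta$ is monotone and $\pi\gtrsim1$. In case (a), \eqref{eq:m2} follows from \eqref{eq:m1} and $|\Delta(\delta)|\lesssim1+|\delta|$. In case (b) it follows for small $\delta$ from
\[
0\le\delta\Delta(\delta)\le\cL(\eps+2\delta)-\cL(\eps)-2\delta\cL'(\eps),
\]
which even gives the bound $C\delta^2$. For the other shifts it follows from $|\Delta(\delta)|\le2F$.

Integrating \eqref{eq:m1} and \eqref{eq:m2} against the kernel yields
\begin{equation}\label{eq:mean}
\begin{gathered}
\sqrt N\,P\pi k_t\Delta(\delta)=-H_t\vartheta+O\{\sqrt n(h^2+r^2)\},\\
\sqrt N\,P|k_t\Delta(\delta)|\lesssim A,\qquad \|k_t\Delta(\delta)\|_2^2\lesssim r .
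\end{gathered}
\end{equation}

\emph{Fluctuations.} The class $\{k_t\Delta(\delta)\}$ is tame. On a cell of diameter $\eta$ in $(t,\vartheta)$, both $k_t$ and $\delta$ stay within $\eta'=N^C\eta$ of their values $k_0$ and $\delta_0$ at a fixed point of the cell. By monotonicity,
\[
|k_t\Delta(\delta)-k_0\Delta(\delta_0)|\le\eta'|\Delta(\delta_0)|+Ch^{-1/2}\{\Delta(\delta_0+\eta')-\Delta(\delta_0-\eta')\}.
\]
This bound is needed only at those $T$ for which the kernel is nonzero somewhere on the cell. So restricted, its mean is at most $N^{C'}\eta$ by \eqref{eq:m1}.

We apply Lemma~\ref{lem} to $\xi\pi k_t\Delta(\delta)$ and $\xi|k_t\Delta(\delta)|$. By \eqref{eq:mean}, $\sigma\lesssim\sqrt r$ is negligible. So is $\rho$:
\begin{itemize}
\item In case (a), take the envelope $C\xi/\sqrt h$. Then $\rho\lesssim N^{1/(q\vee4)}/\sqrt n$.
\item In case (b) with $m$ negligible, take $C\xi F/\sqrt h$. Then $\rho\lesssim m$.
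\item In the remaining case the kernel has compact support, and $m\gtrsim1$ because $m$ is of the order of a power of $N$. Take $C\xi\{\Delta(Cr)-\Delta(-Cr)\}/\sqrt h$ and use its $L^2$ norm. Then $\rho\lesssim r/\sqrt h\lesssim\ell^2m/\sqrt{nh}\prec\ell^2/K$.
\end{itemize}
Both empirical processes are therefore negligible. By \eqref{eq:weights} and \eqref{eq:mean}, replacing $\hpi$ by $\pi$ in $\Psi_t-S_t$ costs at most
\[
\sup|\hpi-\pi|\cdot\sqrt N\,\PN\xi|k_t\Delta(\delta)|=O_P(AN^{-1/4}).
\]
Now \eqref{eq:lin} follows from \eqref{eq:mean} and \eqref{eq:rates}.

\emph{Location of the minimizers.} Let $\vartheta_t^*=H_t^{-1}S_t$ and $\eta=N^{-c/2}$. By Part II, $\sup_t|\vartheta_t^*|=o_P(A)$. With probability tending to one, \eqref{eq:lin} gives, for all $t$ and all $\vartheta$ with $|\vartheta-\vartheta_t^*|=\eta$,
\[
-(\vartheta-\vartheta_t^*)^\top\Psi_t(\vartheta)\ge\lambda\eta^2-\eta\,O_P(N^{-c})>0 .
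\]
By the subgradient inequality, $Q_t$ exceeds $Q_t(\vartheta)$ at every point beyond $\vartheta$ on the ray from $\vartheta_t^*$. So minimizers exist, and all of them lie within $\eta$ of $H_t^{-1}S_t$. Taking $\xi\equiv1$ in \eqref{eq:S} gives the first expansion. Taking $\xi=\xi^{(b)}$ and subtracting gives the second.\qed

\section{Proof of Corollary \ref{cor}}

Let $\varphi_t^\circ=\pi s_t$ in case (i), and $\varphi_t^\circ=\pi(s_t-\mu k_t)$ in case (ii). The difference $\varphi_t-\varphi_t^\circ$ has negligible $L^2$ norm and is bounded by $C(h^{-1/2}+\zeta)$. Lemma~\ref{lem}, with $\rho\lesssim N^{1/(q\vee4)}/\sqrt n+\zeta N^{-1/4}$, lets us replace $\varphi_t$ by $\varphi_t^\circ$ in \eqref{eq:S}. In case (i), $(I-\cD)\varphi_t^\circ$ is controlled by \eqref{eq:X}. In case (ii) it is zero. This proves the replacements, and shows that $\|\cD\varphi_t-\varphi_t\|_2$ is negligible in both cases.

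For the last claim of (ii), note that
\[
J_t\psi_t-\varphi_t^\circ=\pi k_t\Delta(b_t)-\E[\pi k_t\Delta(b_t)\mid T,X].
\]
This class has mean zero and inherits the bounds on $\sigma$ and $\rho$ from Part III at $\vartheta=0$. Its contribution is negligible, with or without the factor $\xi-1$. At distance at least $\sqrt h$ from the endpoints, $H_t-J_t=O(h)$, because $e$ is Lipschitz and $\int_{|v|>h^{-1/2}}\cK|z|^2\lesssim h$. Replacing $H_t$ by $J_t$ thus costs $O_P(hA)$, which is negligible since $m^2\le1/h$.\qed

\section{Proof of Theorem \ref{th:2}}\label{app:band}

We use three published facts about finite-dimensional vectors. Let $V_1,\dots,V_N$ be i.i.d.\ centered vectors in $\mathbb R^d$, $d\ge3$, whose coordinates have variance at least $c_0>0$. Let $G$ be centered Gaussian with the same covariance.
\begin{itemize}
\item[(F1)] (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1.) Suppose that $L\ge1$, that $\E|V_{1j}|^{2+k}\le L^k$ for $k=1,2$ and all $j$, and that $\E\max_j|V_{1j}|^q\le2L^q$. Then the probabilities of any rectangle under $N^{-1/2}\sum_iV_i$ and under $G$ differ by at most
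\[
C(c_0,q)\big[\{L^2\log^7(dN)/N\}^{1/6}+\{L^2\log^3(dN)/N^{1-2/q}\}^{1/3}\big].
\]
\item[(F2)] (Nazarov's inequality; Lemma A.1 of the same paper, applied to $(G,-G)$.) For all $x$ and $a>0$, $\mathbb P(x<\max_j|G_j|\le x+a)\le C(c_0)\,a\sqrt{\log d}$.
\item[(F3)] (Anderson, 1955.) Increasing the covariance of a centered Gaussian vector in the positive semidefinite order cannot increase the probability of a symmetric convex set.
\end{itemize}

Let $Z_0=\sup_w|\widehat\theta(w)-\theta(w)|/\widehat\sigma(w)$ and $f_w=\chi_w/\{a_N\sigma_N(w)\}$. The function $\chi_w$ is Lipschitz in $w$ with constant $N^CF$. Partition $\mathcal W$ finely according to the values of $w$ and $a_N\sigma_N(w)$, and take one representative of each cell. This gives $f_1,\dots,f_d$ with $3\le d\le N^{C}$ such that, by Theorem~\ref{th:1},
\[
Z_0=\max_j|\GN\cD f_j|,\qquad Z_b=\max_j|\GN(\xi^{(b)}-1)f_j|,
\]
up to negligible terms and factors $1+o_P(1/\ell)$.

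Put $f=(f_j)_j$. Let $\Phi_0$ and $\Phi$ be the distribution functions of $\max_j|G_j|$ when $G$ has covariance $P(\cD f)(\cD f)^\top$ and $Pff^\top$, respectively. Conditional expectations are orthogonal projections, so $I-\E[\,\cdot\mid T]-\E[\,\cdot\mid X]$ is self-adjoint with spectrum in $[-1,1]$. Since $\cD$ is this operator applied after centering, it is a contraction of $L^2(P)$. The first covariance is thus dominated by the second, and (F3) gives $\Phi_0\ge\Phi$.

Apply (F1) to $\cD f$ and to the stacked vector $((\xi^{(1)}-1)f,(\xi^{(2)}-1)f)$, whose covariance is block diagonal. The use of two replicates follows Hoeffding (1952) and B\"ucher and Kojadinovic (2019). We have $P|s_t|^4\lesssim1/h$, $P|p_t|^4\lesssim\zeta^2$ and $|f_j|\lesssim F/\sqrt h+\zeta$, and the variances are bounded above and below. So $L=C(h^{-1/2}+\zeta)$ is admissible, and $L^2/N^{1-2/q}\lesssim m^2+\zeta^2/\sqrt N$ is negligible because $q\ge4$. The maxima are therefore $O_P(\sqrt\ell)$. The errors in the last display are then $o_P(\ell^{-1/2})$, and (F2) absorbs them. Uniformly in $x$ and in $b\ne b'$,
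\begin{gather*}
\mathbb P(Z_0\le x)=\Phi_0(x)+o(1),\qquad \mathbb P(Z_b\le x)=\Phi(x)+o(1),\\
\mathbb P(Z_b\le x,\,Z_{b'}\le x)=\Phi(x)^2+o(1).
\end{gather*}

The empirical distribution function of $Z_1,\dots,Z_B$ at $x$ thus estimates $\Phi(x)$ with mean squared error at most $1/B+o(1)$. Fix a small $\eta>0$ and choose $x_\pm$ with $\Phi(x_\pm)=1-\alpha\pm\eta$. Then $x_-<\widehat C\le x_+$ with probability tending to one, and so
\begin{equation}\label{eq:cover}
\Phi_0(x_-)-o(1)\le\mathbb P(Z_0<\widehat C)\le\mathbb P(Z_0\le\widehat C)\le\Phi_0(x_+)+o(1).
\end{equation}
Since $\Phi_0\ge\Phi$ and $\eta$ is arbitrary, the first claim follows.

For the second claim, realize the two Gaussian vectors jointly, with covariance equal to the second-moment matrix of $(\cD f,f)$. If $\|\cD\varphi_t-\varphi_t\|_2$ is negligible, so is the largest difference between their coordinates. By (F2), $\sup_x|\Phi_0(x)-\Phi(x)|\to0$, and \eqref{eq:cover} gives the limit $1-\alpha$.\qed

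\end{document}
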